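# Convergence and Complexity of a Smoothed Quadratic Penalty Method for Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang and Teo proved that limits of exact stationary points of smoothed quadratic penalty problems are KKT points of a nonlinear semidefinite program, provided that the penalty values stay bounded and the Mangasarian-Fromovitz constraint qualification holds. We choose the smoothing parameter to be the reciprocal of the penalty parameter, replace this qualification by an error bound, and make the conclusion quantitative. Suppose that, near a level set, the data have bounded first and second derivatives and Lipschitz second derivatives. Suppose also that the objective is bounded below on that set, that the error bound holds there, and that the starting penalty values do not exceed that level. Then $O(\eta^{-5/3})$ Newton steps, each with one Cholesky factorization, reduce the KKT residual to $\eta$. The residual measures complementarity by the norm of the matrix product, not only by its trace. To our knowledge, this is the first bound on the total work for such programs with exponent below 2. The method uses $O(\eta^{-3/2})$ evaluations of the data, which is optimal among bounds independent of the number of variables.

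**Key words:** Semidefinite program, penalty method, smoothing, error bound, Newton method, complexity.

## 1 Introduction

Penalty methods are attractive for nonlinear semidefinite programming because they need no strictly feasible point. Huang, Yang and Teo [17] studied a quadratic penalty method and a smoothed version of it, designed to allow the use of Newton's method. Their main result [17, Theorems 4.3 and 4.4] concerns exact stationary points with bounded penalty values: a limit of such points is a KKT point if it satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ). It does not say how to compute these points or how much work a given accuracy requires.

The constraint qualification has since been weakened. Sequential optimality conditions and constant rank conditions for semidefinite programs were developed in [3, 1]. For scalar constraints, Andreani, Haeser, Prado and Secchin [2] showed that an error bound keeps the multipliers of an augmented Lagrangian method bounded; see also [18]. These results are asymptotic.

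Less is known about the work. For a nonlinear matrix inequality, the best bound we know comes from applying the prox-linear method to an exact penalty function. It needs $O(\eta^{-2})$ convex subproblems for accuracy $\eta$ [7, 11]. The Newton-CG method of [14] for general conic programs needs $\tilde O(\eta^{-7/2})$ inner iterations under a constraint qualification, and it finds second-order points. Interior methods are analysed in [4]. If only evaluations are counted, the exponent $3/2$ is available for composite problems [8], but the subproblems are then nonconvex and nonsmooth, and their cost is not counted.

More is known for special constraints. Hinder and Ye [16] find approximate Fritz John points for scalar inequalities in $O(\eta^{-7/4})$ trust-region steps from a strictly feasible point. For equality constraints, Goyens and Grapiglia [12] obtain $\tilde O(\eta^{-2})$ for a second-order quadratic penalty method under a Polyak-Łojasiewicz condition. Under their respective assumptions, the rates of unconstrained optimization are recovered for linear conic constraints [13, 15], equality constraints [9] and scalar inequalities [19, 20]. These results do not cover a nonlinear matrix inequality.

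Let $S_m$ be the space of real symmetric $m\times m$ matrices, with $\langle A,B\rangle=\operatorname{trace}(AB)$. Matrices carry the Frobenius norm, vectors the Euclidean norm, and derivatives the induced norms. Scalar functions act on $S_m$ through the spectral decomposition. We write $t_\pm=\max\{\pm t,0\}$. Consider

$$\text{(SDP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in R^n,\ \ g(x)\succeq0,$$

where $f:R^n\to R$ and $g:R^n\to S_m$ are continuously differentiable and the feasible set $X_0$ is nonempty. Let $L(x,\Omega)=f(x)-\langle\Omega,g(x)\rangle$. For $\Omega\succeq0$, put

$$\operatorname{Res}(x,\Omega)=\max\{\|\nabla_xL(x,\Omega)\|,\ \|g(x)_-\|,\ \|\Omega g(x)\|\}.$$

The KKT condition of [17] is exactly $\operatorname{Res}(x,\Omega)=0$. A bound on $\|\Omega g(x)\|$ is considerably stronger than the same bound on the trace. For instance, if $\Omega=\operatorname{diag}(1,0)$ and $g(x)=uu^T$ with $u=(\sqrt\eta,1)^T$, then the trace is $\eta$ while the norm exceeds $\sqrt\eta$.

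The penalty functions of [17] are

$$F_{r,\epsilon}(x)=f(x)+r\big\|\sqrt{g^2(x)+\epsilon^2I}-g(x)\big\|^2,\qquad r>0,\ \epsilon\ge0,$$

with $r\to\infty$ and $r\epsilon^2\to0$. We use the subfamily $F_\mu=F_{1/\mu,\mu}$, $0<\mu\le1$. Our main result is Theorem 4.2. Under second-order smoothness (Assumption 3.1), an error bound and bounded starting penalty values, it gives $\operatorname{Res}\le\eta$ after $O(\eta^{-5/3})$ Newton steps and $O(\eta^{-3/2})$ evaluations. It needs no strictly feasible point, nondegeneracy or strict complementarity.

Several ingredients are borrowed. Ellipsoidal steps come from affine scaling [13], and the final primal-dual correction of the multiplier follows [16]. The curvature term in our Newton matrix is a regularized form of Shapiro's [22]. Reusing second derivatives is in the spirit of [10], and the multiplier bound adapts the idea of [2]. The main new tool is Proposition 2.1. It controls the error of a quadratic model in a local norm that is weak enough for the corrected multiplier to satisfy matrix complementarity.

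Section 2 establishes these estimates. Section 3 solves one penalty problem. Section 4 treats the convergence and complexity of the sequential method, and Section 5 contains closing remarks.

## 2 Basic Properties of the Smoothed Penalty Function

This section gives an upper quadratic model of the penalty term. Put

$$z(t)=\sqrt{t^2+1}-t,\qquad \psi=z^2,\qquad \omega=-\psi',\qquad h(Y)=\operatorname{trace}\psi(Y).$$

Then $F_{r,\epsilon}=f+r\epsilon^2h(g/\epsilon)$ for $\epsilon>0$. Since $t=(1-z^2)/(2z)$ and $z'=-2z^2/(1+z^2)$,

$$\omega=\frac{4z^3}{1+z^2},\qquad 0<\psi''=\frac{8z^4(3+z^2)}{(1+z^2)^3}\le\min\{8,24z^4\}.\tag{1}$$

We also have

$$2t_-\le z\le1+2t_-,\qquad 0<\omega\le4z,\qquad t\omega(t)\le\tfrac12-4t_-^2.\tag{2}$$

For the last inequality, note that $t\omega\le2z^2(1-z^2)\le\frac12$ if $t\ge0$, and $\omega\ge2z\ge4t_-$ if $t<0$.

Define the remainders

$$\rho(t',t)=\psi(t')-\psi(t)+\omega(t)(t'-t),\qquad R_Y(\Delta)=h(Y+\Delta)-h(Y)+\langle\omega(Y),\Delta\rangle.$$

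The first lemma is the usual computation behind Klein's inequality [5].

**Lemma 2.1.** Let $(t_j,u_j)$ and $(t_i',u_i')$ be orthonormal eigensystems of $Y$ and $Y+\Delta$. Then

$$R_Y(\Delta)=\sum_{i,j}\langle u_i',u_j\rangle^2\rho(t_i',t_j),\qquad \langle u_i',\Delta u_j\rangle=(t_i'-t_j)\langle u_i',u_j\rangle .$$

In particular, $0\le R_Y(\Delta)\le4\|\Delta\|^2$.

**Proof.** The second identity follows from $\Delta=(Y+\Delta)-Y$. It gives $\langle\omega(Y),\Delta\rangle=\sum_{i,j}\langle u_i',u_j\rangle^2\omega(t_j)(t_i'-t_j)$. The matrix with entries $\langle u_i',u_j\rangle^2$ is doubly stochastic, so the first identity follows. Finally, $0\le\rho(t',t)\le4(t'-t)^2$ by (1). □

Thus $\nabla h=-\omega$. With $Y=g(x)/\mu$ and $\Omega=\omega(Y)$, we have $\nabla F_\mu(x)=\nabla_xL(x,\Omega)$ and

$$F_\mu(x')-F_\mu(x)=L(x',\Omega)-L(x,\Omega)+\mu R_Y\big((g(x')-g(x))/\mu\big).\tag{3}$$

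**Lemma 2.2.** Let $\theta\ge1$ and $\Lambda=4\theta^4$. For $t,t'>-\theta$, put $w=1/(t+\theta)$ and $w'=1/(t'+\theta)$. Then

(i) $\omega(t)\le\Lambda w^3$, and $\omega(t)\ge\frac25w^3$ if $w\le1$;

(ii) $\rho(t',t)\le(t'-t)^2\big[\omega(t)w'+5\Lambda w^2w'^2\big]$.

**Proof.** We have $z/w=(1-z^2)/2+\theta z$. If $t\le0$, this is at most $\theta^2$, and also $1/w\le\theta$ and $\omega\ge2$. If $t>0$, then $0<z<1$ and $\frac12\le z/w\le\theta$. Since $\omega$ increases with $z$, (1) gives (i) in both cases, and it also gives $\psi''(t)\le6\Lambda w^4$.

The second derivative of $(t+\theta)^{-2}$ is $6w^4$. Comparing Taylor remainders, we get

$$\rho(t',t)\le\Lambda\big[w'^2-w^2+2w^3(t'-t)\big]=\Lambda(t'-t)^2w^2w'(2w+w').$$

This proves (ii) if $w\le2w'$. If $w>2w'$, then $t'>t$, so $\psi(t')\le\psi(t)$ and

$$\rho(t',t)\le\omega(t)(t'-t)=(t'-t)^2\,\omega(t)\frac{ww'}{w-w'}\le(t'-t)^2\,\omega(t)w'\Big(1+\frac{2w'}{w}\Big).$$

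Now apply (i). □

For the rest of this section, fix $0<\delta\le1$, $\theta\ge1$ and $Y\in S_m$ with $Y+\theta I\succeq I$. Put

$$\Omega=\omega(Y),\qquad W=(Y+\theta I)^{-1},\qquad P=W+\delta^2I,\qquad V=W^2P^{-1}.\tag{4}$$

These matrices commute, and

$$0\prec V\preceq W\preceq I,\qquad W=V^{1/2}P^{1/2},\qquad \tfrac25W^3\preceq\Omega\preceq\Lambda W^3.\tag{5}$$

For $\Delta\in S_m$, define

$$\sigma(\Delta)=\operatorname{trace}(\Omega\Delta W\Delta),\qquad \|\Delta\|_Y^2=\|W^{3/2}\Delta V^{1/2}\|^2+\delta^4\|\Delta\|^2 .$$

**Lemma 2.3.** For every $\Delta\in S_m$,

$$\|\Delta\|_Y\le\sqrt2\|\Delta\|,\qquad \|W\Delta W\|\le\sqrt2\|\Delta\|_Y,\qquad \|P^{1/2}\Delta P^{1/2}\|\le3\|\Delta\|_Y/\delta .$$

**Proof.** In an eigenbasis of $Y$, let $w_i$ and $v_i$ be the diagonal entries of $W$ and $V$. Then

$$\|\Delta\|_Y^2=\sum_{i,j}c_{ij}\Delta_{ij}^2,\qquad c_{ij}=\tfrac12(w_i^3v_j+w_j^3v_i)+\delta^4\le2 .$$

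If $w_i,w_j\ge\delta^2$, then $v_i\ge w_i/2$ and $v_j\ge w_j/2$, so $w_i^2w_j^2\le2c_{ij}$. Otherwise $w_i^2w_j^2\le\delta^4\le c_{ij}$. This proves the second inequality. The third follows from

$$\delta^2(w_i+\delta^2)(w_j+\delta^2)\le\tfrac12w_i^2w_j^2+\tfrac72\delta^4\le9c_{ij}.\qquad\square$$

In the next result, the coefficient of $\sigma$ is exactly 1. This is what will yield matrix complementarity.

**Proposition 2.1.** Let $\|\Delta\|_Y\le\delta/6$. Then $Y+\Delta+\theta I\succ0$, its inverse $W'$ satisfies $\|W'-W\|\le(1+\sqrt2)\|\Delta\|_Y$, and

$$R_Y(\Delta)\le\sigma(\Delta)+31\Lambda\|\Delta\|_Y^2 .$$

**Proof.** By Lemma 2.3, $\|P^{1/2}\Delta P^{1/2}\|\le\frac12$. Hence $Y+\Delta+\theta I\succeq W^{-1}-\frac12P^{-1}\succ0$. Since $(1-\tau/2)^{-1}\le1+\tau$ on $[0,1]$,

$$W'\preceq W\big(I-\tfrac12WP^{-1}\big)^{-1}\preceq W+V\preceq2W.\tag{6}$$

The resolvent identity gives

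$$W-W'=W'\Delta W=W\Delta W-W\Delta W'\Delta W .$$

Every symmetric $N$ satisfies $\|WNW\|\le\|W^{3/2}NW^{1/2}\|$, because $2w_i^2w_j^2\le w_i^3w_j+w_j^3w_i$. The Frobenius norm is monotone on positive semidefinite matrices. Using (6), (5) and $W\preceq P$, we obtain

$$\|W\Delta W'\Delta W\|\le2\|W^{3/2}\Delta W\Delta W^{1/2}\|\le2\|W^{3/2}\Delta V^{1/2}\|\,\|P^{1/2}\Delta W^{1/2}\|\le\|\Delta\|_Y .$$

Therefore $\|W'-W\|=\|W'\Delta W\|\le(1+\sqrt2)\|\Delta\|_Y$.

Lemmas 2.1 and 2.2(ii) give

$$R_Y(\Delta)\le\operatorname{trace}(\Omega\Delta W'\Delta)+5\Lambda\|W'\Delta W\|^2 .$$

By (6) and (5), the first term is at most $\sigma(\Delta)+\Lambda\|\Delta\|_Y^2$. The second is at most $30\Lambda\|\Delta\|_Y^2$. □

## 3 Solution of a Single Penalty Problem

In this section $\mu\in(0,1]$ is fixed. Given $\theta\ge1$, we write

$$\delta=\mu^{1/3},\qquad \Lambda=4\theta^4,\qquad a=\frac1{200\Lambda}.$$

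We first define a step for quadratic data. We then apply it to Taylor models of $f$ and $g$.

### 3.1 Quadratic Data

Let $\hat f$ and $\hat g$ be polynomial maps of degree at most two, with $\|D^2\hat g\|\le1$. Denote their Lagrangian and penalty function by $\hat L$ and $\hat F_\mu$. Call $x$ *admissible* if $\|D\hat g(x)\|\le2$ and $Y=\hat g(x)/\mu$ satisfies $Y+\theta I\succeq I$.

At an admissible point we use the notation (4), and we put

$$p=\nabla\hat F_\mu(x),\qquad \Delta_s=\frac{D\hat g(x)s}{\mu},\qquad \|s\|_x^2=\|W^{3/2}\Delta_sV^{1/2}\|^2+\frac{4\|s\|^2}{\delta^2}.$$

Then

$$\|\Delta_s\|_Y\le\|s\|_x,\qquad \|s\|\le\tfrac12\delta\|s\|_x.\tag{7}$$

Define the symmetric $n\times n$ matrix $H$ by

$$s^THs=s^T\nabla_x^2\hat L(x,\Omega)s+2\mu\sigma(\Delta_s)+66\Lambda\mu\|s\|_x^2 .\tag{8}$$

**Lemma 3.1.** Let $x$ be admissible and $\|s\|_x\le a\delta$. Then $\hat g(x+s)/\mu+\theta I\succ0$, its inverse lies within $3a\delta$ of $W$, and

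$$\hat F_\mu(x+s)\le\hat F_\mu(x)+p^Ts+\tfrac12s^THs-\Lambda\mu\|s\|_x^2 .$$

**Proof.** Write $\Delta=(\hat g(x+s)-\hat g(x))/\mu=\Delta_s+Q_s$. By (7) and Lemma 2.3,

$$\|Q_s\|\le\frac{\|s\|^2}{2\mu}\le\frac a8\|s\|_x,\qquad \|\Delta\|_Y\le(1+a)\|s\|_x\le\frac\delta6 .\tag{9}$$

Proposition 2.1 gives the first two assertions. Next, $\|\Omega\Delta_sW\|\le\Lambda\|W\Delta_sW\|\le\sqrt2\Lambda\|s\|_x$, so

$$\sigma(\Delta)\le\sigma(\Delta_s)+2\|\Omega\Delta_sW\|\|Q_s\|+\Lambda\|Q_s\|^2\le\sigma(\Delta_s)+a\Lambda\|s\|_x^2 .$$

Since $a+31(1+a)^2\le32$, Proposition 2.1 yields $R_Y(\Delta)\le\sigma(\Delta_s)+32\Lambda\|s\|_x^2$. Insert this in (3), and use (8) and the fact that $\hat L(\cdot,\Omega)$ is quadratic. □

**Definition 3.1.** A *Newton step* at an admissible point $x$ attempts a Cholesky factorization of $H$ and continues as follows.

(i) If $H\not\succ0$, the factorization breaks down and provides $s\ne0$ with $s^THs\le0$. Scale $s$ so that $\|s\|_x=a\delta$ and $p^Ts\le0$. Move to $x+s$.

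(ii) If $H\succ0$ and $d=-H^{-1}p$ satisfies $\|d\|_x>a\delta$, move to $x+s$, where $s=a\delta d/\|d\|_x$.

(iii) If $H\succ0$ and $\|d\|_x\le a\delta$, the step is *terminal*. It returns $x^+=x+d$ and $\Omega'=\Omega-U$, where

$$U=\Omega\Delta_dW+W\Delta_d\Omega+33\Lambda\,(W^3\Delta_dV+V\Delta_dW^3).$$

A step costs one spectral decomposition in $S_m$ and $O(n^3+n^2m^2+nm^3)$ further operations. In cases (i) and (ii) we have $p^Ts+\frac12s^THs\le0$, so Lemma 3.1 gives

$$\hat F_\mu(x+s)\le\hat F_\mu(x)-\Lambda a^2\mu^{5/3}.\tag{10}$$

The next lemma deals with case (iii).

**Lemma 3.2.** A terminal step satisfies

(a) $\Omega'\succeq-\mu I$ and $\|\Omega'\|\le2\sqrt m\,\Lambda$;

(b) $\|\nabla_x\hat L(x^+,\Omega')\|\le\mu$;

(c) $\hat g(x^+)\succeq-\theta\mu I$ and $\|\Omega'\hat g(x^+)\|\le2\sqrt m\,\theta\Lambda\mu$.

**Proof.** Put $B=W^{3/2}\Delta_dV^{1/2}$. By (5), (7) and Lemma 2.3,

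$$\|B\|\le a\delta,\qquad \|W\Delta_dW\|\le\sqrt2a\delta,\qquad \|U\|\le68\Lambda\|W\Delta_dW\|\le\delta/2.\tag{11}$$

(a) The norm bound follows from (11) and $\|\Omega\|\le\sqrt m\Lambda$. For $u\in R^m$,

$$\begin{aligned}u^TUu&=2\langle W^{-3/2}\Omega u,BP^{1/2}u\rangle+66\Lambda\langle W^{3/2}u,BV^{1/2}u\rangle\\&\le68\Lambda a\,\|W^{3/2}u\|\,\|\delta P^{1/2}u\|.\end{aligned}$$

Since $\delta^2w\le w^3+\delta^3$ for $w\ge0$, we have $\delta^2P\preceq W^3+2\mu I$. Also $68\Lambda a<\frac25$. Hence $U\preceq\frac25(W^3+2\mu I)\preceq\Omega+\mu I$.

(b) Differentiating (8) gives $Hd=\nabla_x^2\hat L(x,\Omega)d+D\hat g(x)^*U+264\Lambda\delta d$. The data are quadratic and $Hd=-\nabla_x\hat L(x,\Omega)$, so

$$\nabla_x\hat L(x^+,\Omega')=\big(D\hat g(x^+)-D\hat g(x)\big)^*U-264\Lambda\delta d .$$

As $\|d\|\le a\delta^2/2$, the norm is at most $(a/4+132\Lambda a)\mu\le\mu$.

(c) The first assertion is contained in Lemma 3.1. Write $\hat g(x^+)/\mu=Y+\Delta$ with $\Delta=\Delta_d+Q_d$. Since $Y=W^{-1}-\theta I$,

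$$\Omega'(Y+\Delta)=\Omega Y+\theta U-(UW^{-1}-\Omega\Delta_d)+\Omega Q_d-U\Delta .\tag{12}$$

The term $\Omega\Delta_d$ may be of order $1/\delta$, but it cancels:

$$UW^{-1}-\Omega\Delta_d=(W\Delta_dW)\,\Omega W^{-2}+33\Lambda\big(W^{3/2}BP^{-1/2}+V\Delta_dW^2\big).$$

By (11) and $P\succeq\delta^2I$, the norm of this matrix is at most $\Lambda a(\sqrt2+33+33\sqrt2)\le\frac12$. By (9), (11) and $\|\Delta\|\le\|\Delta\|_Y/\delta^2$,

$$\|\Omega Q_d\|+\|U\Delta\|\le\Lambda a^2+a\le\tfrac12 .$$

Each eigenvalue $t$ of $Y$ satisfies $|t|\le\theta(t+\theta)$, so (5) gives $\|\Omega Y\|\le\sqrt m\,\theta\Lambda$. The norm of (12) is therefore at most $\sqrt m\,\theta\Lambda+\theta/2+1\le2\sqrt m\,\theta\Lambda$. □

### 3.2 General Data

Fix $M\in R$ and let $X_M=\{x:f(x)+4\|g(x)_-\|^2\le M\}$.

**Assumption 3.1.** There is $f_*\le M$ with $f\ge f_*$ on $X_M$. On each closed unit ball centred in $X_M$, the maps $f$ and $g$ are twice differentiable, their first and second derivatives have norm at most 1, and their second derivatives are 1-Lipschitz.

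The constant 1 is a normalization. If the bounds hold with a constant $\ell_0\ge1$, the substitution $x=\tilde x/\ell_0$ reduces them to 1 and changes the residual by a factor of at most $\ell_0$. In particular, the assumption holds after scaling whenever $X_M$ is bounded and the second derivatives are locally Lipschitz.

Put $G=M-f_*$. By (2), $F_\mu(y)\le M$ implies

$$y\in X_M,\qquad 4\|g(y)_-\|^2\le\mu G,\qquad \|\omega(g(y)/\mu)\|\le4\sqrt{G/\mu}.\tag{13}$$

**Procedure 3.1.** Start from a point $y$ with $F_\mu(y)\le M$, and repeat the following pass.

*Step 1.* Evaluate $f$, $g$ and their first two derivatives at $y$. This counts as one evaluation. Let $q=\nabla F_\mu(y)$.

*Step 2.* If $\|q\|>\mu^{1/4}$, put $\ell=1+\|\omega(g(y)/\mu)\|+8/\mu$, replace $y$ by $y-\mu^{1/4}q/(\ell\|q\|)$, and end the pass.

*Step 3.* Otherwise, put

$$\theta=1+\sqrt m+\|g(y)_-\|/\mu,$$

and let $\hat f$, $\hat g$ be the second-order Taylor polynomials of $f$, $g$ at $y$. Starting from $y$, take up to $T=\lceil\mu^{-1/6}\rceil$ Newton steps for these data. If a step is terminal, stop and output $x^+$ and $\Omega^+=(\Omega')_+$. If none is terminal, replace $y$ by the last point and end the pass.

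**Proposition 3.1.** Under Assumption 3.1, Procedure 3.1 is well defined, keeps $F_\mu(y)\le M$, and stops. If $\bar\theta$ bounds all values of $\theta$ used in Step 3, the number of passes is at most

$$1+G\big(18+8\sqrt G+320000\,\bar\theta^4\big)\mu^{-3/2}.\tag{14}$$

With $y$ and $\theta$ taken from the last pass,

$$\|x^+-y\|\le\sqrt\mu,\qquad \|\Omega^+\|\le8\theta^5,\qquad \operatorname{Res}(x^+,\Omega^+)\le9\theta^6\mu.\tag{15}$$

**Proof.** Consider a pass that begins with $F_\mu(y)\le M$. By (3) and Lemma 2.1,

$$F_\mu(y+s)\le F_\mu(y)+q^Ts+\tfrac\ell2\|s\|^2\qquad(\|s\|\le1).$$

Hence Step 2 lowers $F_\mu$ by at least $\mu^{1/2}/(2\ell)$. By (13), this is at least $\mu^{3/2}/(18+8\sqrt G)$.

Now consider Step 3. At $y$ we have $0\prec W\preceq I/2$ and $\|D\hat g\|\le1$. Each Newton step has length at most $a\delta^2/2$ and changes $W$ by at most $3a\delta$. Since $T\le2\mu^{-1/6}$, induction shows that all points of the pass lie within $a\sqrt\mu$ of $y$, and that $W$ changes by at most $6a\le\frac12$ in total. All these points are therefore admissible. At each of them, the Taylor errors of $f$ and $g$ are at most

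$$e=a^3\mu^{3/2}/6,$$

and those of their first derivatives are at most $a^2\mu/2$. We shall also use $\sqrt m\le\theta\le\Lambda$.

Suppose that no step is terminal, and let $x$ be the last point. By (10), $\hat F_\mu(x)\le F_\mu(y)-\Lambda a^2\mu^{3/2}$. By Lemma 2.1 and (5),

$$F_\mu(x)-\hat F_\mu(x)\le e+\sqrt m\Lambda e+4e^2/\mu\le3\sqrt m\Lambda e\le\tfrac12\Lambda a^2\mu^{3/2}.$$

So the pass lowers $F_\mu$ by at least $\frac12\Lambda a^2\mu^{3/2}=\mu^{3/2}/(320000\,\theta^4)$.

It follows that $f_*\le F_\mu(y)\le M$ throughout, which gives (14). By (13), $\theta\le1+\sqrt m+\sqrt{G/\mu}$ in every pass, so the procedure stops.

It remains to prove (15). Lemma 3.2(a) gives $\|\Omega^+\|\le2\sqrt m\Lambda\le8\theta^5$ and $\|\Omega^+-\Omega'\|\le\sqrt m\mu$. By Lemma 3.2(b),

$$\|\nabla_xL(x^+,\Omega^+)\|\le\mu+(1+\|\Omega'\|)a^2\mu/2+\sqrt m\mu\le(2+\sqrt m)\mu .$$

By Lemma 3.2(c), $\|g(x^+)_-\|\le\sqrt m\,\theta\mu+e$. Finally, $\Omega^+=\Pi\Omega'$ for an orthogonal projector $\Pi$, so

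$$\|\Omega^+g(x^+)\|\le\|\Omega'g(x^+)\|\le2\sqrt m\,\theta\Lambda\mu+2\sqrt m\Lambda e\le9\theta^6\mu.\qquad\square$$

## 4 Convergence and Complexity of the Sequential Method

We now bound $\theta$ independently of $\mu$. This is where a constraint qualification enters.

**Definition 4.1.** The *error bound* holds on a set $X$ with constant $\kappa\ge1$ if

$$\operatorname{dist}(x,X_0)\le\kappa\|g(x)_-\|\qquad\text{for all }x\in X .$$

It holds at $\bar x\in X_0$ if it holds on some neighbourhood of $\bar x$. MFCQ holds at $\bar x$ if $g(\bar x)+Dg(\bar x)d\succ0$ for some $d$.

MFCQ at $\bar x$ implies the error bound at $\bar x$ [21]. The converse fails, as $g(x)=\operatorname{diag}(x,-x)$ shows. If $X$ is compact and the error bound holds at each point of $X\cap X_0$, a covering argument shows that it holds on $X$.

### 4.1 Approximate Stationary Points

In this subsection $f$ and $g$ need only be continuously differentiable. Let $\Omega_{r,\epsilon}(x)=r\epsilon\,\omega(g(x)/\epsilon)$ for $\epsilon>0$, and let $\Omega_{r,0}(x)=8r\,g(x)_-$. This matrix is positive semidefinite, and $\nabla F_{r,\epsilon}(x)=\nabla_xL(x,\Omega_{r,\epsilon}(x))$. With $v=\|g(x)_-\|$, we have

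$$\|\Omega_{r,\epsilon}(x)\|\le4r(\sqrt m\,\epsilon+2v),\qquad \langle\Omega_{r,\epsilon}(x),g(x)\rangle\le\tfrac12mr\epsilon^2-4rv^2.\tag{16}$$

This follows from (2) if $\epsilon>0$ and is immediate if $\epsilon=0$.

**Lemma 4.1.** Let $b=\|Dg(x)^*\Omega_{r,\epsilon}(x)\|$. Suppose that some $u\in X_0$ satisfies

$$\|u-x\|\le\kappa v,\qquad \|g(u)-g(x)-Dg(x)(u-x)\|\le v/4 .$$

Then $v\le\kappa b/(2r)+\sqrt m\,\epsilon$.

**Proof.** By (16),

$$0\le\langle\Omega_{r,\epsilon}(x),g(u)\rangle\le\tfrac12mr\epsilon^2-4rv^2+\kappa bv+r(\sqrt m\,\epsilon+2v)v .$$

Thus $2v^2\le\frac12m\epsilon^2+(\kappa b/r+\sqrt m\,\epsilon)v$. This inequality fails when $v>\kappa b/(2r)+\sqrt m\,\epsilon$. □

The next theorem contains Theorems 4.3 and 4.4 of [17]. Case (ii) uses their argument. Case (i) is the analogue, for this penalty function, of the multiplier bounds in [2, 18].

**Theorem 4.1.** Let $r_k\to\infty$, $\epsilon_k\ge0$ and $y_k\to\bar x$. Suppose that $F_{r_k,\epsilon_k}(y_k)$ is bounded above and $\nabla F_{r_k,\epsilon_k}(y_k)\to0$. Then $\bar x\in X_0$. Suppose further that one of the following holds:

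(i) $\{r_k\epsilon_k\}$ is bounded and the error bound holds at $\bar x$;

(ii) $r_k\epsilon_k^4\to0$ and MFCQ holds at $\bar x$.

Then $\bar x$ is a KKT point. In case (i), $\{r_k\|g(y_k)_-\|\}$ is bounded.

**Proof.** Put $v_k=\|g(y_k)_-\|$ and $\Omega_k=\Omega_{r_k,\epsilon_k}(y_k)$. Feasibility follows from $f(y_k)+4r_kv_k^2\le F_{r_k,\epsilon_k}(y_k)$.

In both cases $r_k\epsilon_k^4\to0$. We claim that if $0<c_k\le1$ and $c_k\Omega_k\to\bar\Omega$ along a subsequence, then $\bar\Omega g(\bar x)=0$. The matrices $\Omega_k$ and $g(y_k)$ have a common eigenbasis. Let $\lambda_k$ be the $i$th largest eigenvalue of $g(y_k)$. If $\lambda_k\to0$, the corresponding eigenvalue of $c_k\Omega_kg(y_k)$ tends to 0 because $c_k\Omega_k$ is bounded. If $\lambda_k$ has a positive limit, the corresponding eigenvalue of $\Omega_k$ is at most $r_k\epsilon_k^4/(2\lambda_k^3)\to0$, by (1) and $z(t)\le1/(2t)$ for $t>0$. This proves the claim. It therefore suffices to show that $\{\Omega_k\}$ is bounded.

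In case (i), let $u_k$ be a point of $X_0$ nearest to $y_k$. Since $Dg$ is continuous, $u_k$ satisfies the hypotheses of Lemma 4.1 for large $k$. As $Dg(y_k)^*\Omega_k\to\nabla f(\bar x)$, the sequence $\{r_kv_k\}$ is bounded. By (16), so is $\{\Omega_k\}$.

In case (ii), suppose that $\|\Omega_k\|\to\infty$ along a subsequence. A limit $\bar\Omega$ of $\Omega_k/\|\Omega_k\|$ is nonzero and positive semidefinite, with $Dg(\bar x)^*\bar\Omega=0$ and $\bar\Omega g(\bar x)=0$. Then $\langle\bar\Omega,g(\bar x)+Dg(\bar x)d\rangle=0$ for all $d$, which contradicts MFCQ. □

**Remark 4.1.** Under the error bound alone, the rule $r\epsilon^2\to0$ of [17] is not sufficient. Take $f(x)=x$ and $g(x)=x^2$, so that $X_0=R$. For $\epsilon_k\downarrow0$ and $r_k=1/(2\omega(1)\epsilon_k^{3/2})$, the points $\sqrt{\epsilon_k}$ are stationary and have bounded penalty values. Their limit 0 is not a KKT point.

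### 4.2 The Sequential Method

Choose $\mu_0\in(0,1]$ and put $\mu_k=2^{-k}\mu_0$. At stage $k$, apply Procedure 3.1 with $\mu=\mu_k$ to a starting point $y_k^0$ such that

$$F_{\mu_k}(y_k^0)\le M.\tag{17}$$

Let $(x_k,\Omega_k)$ be the output, and let $y_k$ be the point $y$ of the last pass.

Condition (17) is hypothesis (40) of [17], imposed on the starting points. It can always be arranged if a feasible point $x^0$ is known and $M\ge f(x^0)+m\mu_0$. One starts stage 0 from $x^0$, and stage $k$ from whichever of $x^0$ and $y_{k-1}$ has the smaller penalty value.

**Theorem 4.2.** Let Assumption 3.1 and (17) hold.

(a) Every limit point of $\{x_k\}$ is feasible. If the error bound holds at such a point, then it is a KKT point, and $\operatorname{Res}(x_k,\Omega_k)=O(\mu_k)$ along every subsequence converging to it.

(b) Suppose that the error bound holds on $X_M$ with constant $\kappa$. There is a constant $C$, bounded by a polynomial in $m$, $\kappa$ and $G$ and independent of $n$, such that for all $k$

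$$\Omega_k\succeq0,\qquad \|\Omega_k\|\le C,\qquad \operatorname{Res}(x_k,\Omega_k)\le C\mu_k .$$

Stages $0,\dots,k$ together use at most $C\mu_k^{-3/2}$ evaluations and $C\mu_k^{-5/3}$ Newton steps. Consequently, as $\eta\to0$, a pair with $\operatorname{Res}\le\eta$ is obtained with $O(\eta^{-3/2})$ evaluations and $O(\eta^{-5/3})$ Newton steps.

**Proof.** (a) We have $F_{\mu_k}(y_k)\le M$, $\|\nabla F_{\mu_k}(y_k)\|\le\mu_k^{1/4}$ and $\|x_k-y_k\|\le\sqrt{\mu_k}$. Apply Theorem 4.1 to the subsequence, with $r_k=1/\mu_k$ and $\epsilon_k=\mu_k$. It gives feasibility and, under the error bound, the KKT condition. It also shows that the values of $\theta$ in the last passes are bounded, so (15) gives the rate.

(b) Let $y$ be a point at which Step 3 is entered, at a stage with parameter $\mu$. Put $v=\|g(y)_-\|$. By (13), $y\in X_M$ and $v\le\frac12\sqrt{\mu G}$.

If $\kappa^4G\mu>1$, then $v/\mu\le\frac12\sqrt{G/\mu}\le\kappa^2G$.

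If $\kappa^4G\mu\le1$, then $\kappa^2v\le\frac12$. A point $u\in X_0$ nearest to $y$ satisfies $\|u-y\|\le\kappa v\le\frac12$. By Assumption 3.1,

$$\|g(u)-g(y)-Dg(y)(u-y)\|\le\tfrac12\kappa^2v^2\le v/4 .$$

Moreover, $\|Dg(y)^*\omega(g(y)/\mu)\|\le\|\nabla f(y)\|+\|\nabla F_\mu(y)\|\le2$. Lemma 4.1 gives $v/\mu\le\kappa+\sqrt m$.

In both cases

$$\theta\le\bar\theta:=1+2\sqrt m+\kappa+\kappa^2G .$$

The bounds on $\Omega_k$ and on the residual now follow from (15). A pass at stage $j$ uses one evaluation and at most $2\mu_j^{-1/6}$ Newton steps. The number of passes is bounded by (14). Summing the resulting geometric series over $j\le k$ gives both counts. For the last assertion, take the first $k$ with $C\mu_k\le\eta$. □

**Remark 4.2.** In the setting of (b), a feasible point need not be known. By (2),

$$F_{\mu_{k+1}}(y_k)\le F_{\mu_k}(y_k)+\mu_kh(g(y_k)/\mu_k)\le F_{\mu_k}(y_k)+4\bar\theta^2\mu_k .$$

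By induction, the warm starts $y_{k+1}^0=y_k$ satisfy (17) whenever $F_{\mu_0}(y_0^0)\le M-8\bar\theta^2\mu_0$.

**Remark 4.3.** The exponent $3/2$ cannot be lowered in a bound that is independent of $n$. Carmon, Duchi, Hinder and Sidford [6] prove that every deterministic method using derivatives needs at least $c\eta^{-3/2}$ evaluations to reach $\|\nabla f\|\le\eta$ for some $f$ with 1-Lipschitz Hessian and $f(0)-\inf f\le1$. Here $c>0$ is an absolute constant. Their functions have gradients of norm $O(\eta^{1/4})$ and Hessians of norm $O(\eta^{1/2})$. With $g\equiv1$ and $\eta$ small, they satisfy the hypotheses of Theorem 4.2(b), and $\operatorname{Res}(x,\Omega)\ge\|\nabla f(x)\|$.

## 5 Conclusions

When the smoothing parameter is the reciprocal of the penalty parameter, the KKT convergence theorem of [17] holds under an error bound and for inexact stationary points. Under Assumption 3.1, condition (17) and an error bound on $X_M$, an explicit Newton procedure reduces the full KKT residual to $\eta$ in $O(\eta^{-5/3})$ steps, with the optimal number $O(\eta^{-3/2})$ of evaluations. The procedure needs a bound on the derivatives, but not the error bound constant. Its constants were chosen to keep the proofs short and are not intended for computation. We do not claim that the exponent $5/3$ is optimal.
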